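\documentclass[12pt,centertags,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,width=16.2cm,top=3cm,bottom=3cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FS}{{\rm FS}}

\title[Optimal deviation exponents for covariance matrices]{Optimal deviation exponents for random covariance matrices with four moments}
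\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a $p\times n$ matrix, $2\le p\le n$, with independent entries of mean 0, variance 1 and fourth moments at most $\beta$. We show that the Kolmogorov distance between the spectral distribution of its covariance matrix and the Marchenko-Pastur law reaches $k/n$ with probability at most $e^{-k^2/(A\log p)}+(\beta/k)^{(1-\eps)k}$. This holds for all $k\ge A(\beta+\log p)$, where $A$ depends only on $\eps$. For fixed $\beta\ge2$, the worst-case probability is $k^{-(1+o(1))k}$ when $k\gg\log p\log\log p$ and $\limsup k/p<1$. We also find the best exponent for the distance between logarithmic potentials, and we treat moments of order between 2 and 4.
\end{abstract}

\maketitle

\noindent{\bf MSC 2020:} 60B20, 60F10, 60E15.

\medskip
\noindent{\bf Keywords:} covariance matrices, Marchenko-Pastur law, large deviations, Fuk-Nagaev inequality.

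\section{Introduction}

Let $2\le p\le n$ and let $M=[t_{ij}]$ be a $p\times n$ matrix of independent real or complex random variables, with $\E t_{ij}=0$ and $\E|t_{ij}|^2=1$. These assumptions are in force throughout. Put $W:=M^*M$ and $\phi:=p/n$. Write $\mu_{p,n}$ for the uniform probability measure on the $n$ eigenvalues of $n^{-1}W$. Its classical approximation \cite{BS,MP} is the Marchenko-Pastur law
$$\mu_\phi:=(1-\phi)\delta_0+\frac1{2\pi x}\sqrt{\big(4\phi-(x-1-\phi)^2\big)_+}\,dx .$$
We ask how unlikely an error of a given size is, when only a moment bound on the entries is known. The error is measured by
$$\dist_K(\mu,\mu'):=\sup_{x\in\R}\big|(\mu-\mu')((-\infty,x])\big|\qquad\text{or}\qquad \dist(\mu,\mu'):=\int_\C|u_\mu-u_{\mu'}|\,\omega_\FS .$$
Here $u_\mu(z):=\int\log|z-x|\,d\mu(x)$, and $\omega_\FS$ has density $\pi^{-1}(1+|z|^2)^{-2}$.

Suppose that $\E|t_{ij}|^4\le\beta$. Dinh and Vu \cite{DV}, building on \cite{Dinh}, proved that
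\begin{equation}\label{eq_DV}
\dist(\mu_{p,n},\mu_\phi)\le\delta\qquad\text{and}\qquad|\mu_{p,n}(I)-\mu_\phi(I)|\le\frac{\sqrt\delta}{1-\phi}\quad\text{for all intervals } I,
\end{equation}
outside an event of probability at most $A_1n^{A_1}e^\beta e^{-A_2\delta n}$, with universal $A_1,A_2$. For an error of $k$ eigenvalues, this gives an exponent of order $(1-\phi)^2k^2/n$. Bounded differences give the exponent $k^2/p$ for deviations from the mean \cite{BCC,GL}. Stronger concentration is known for bounded entries \cite{GZ}.

Local laws reach much smaller errors, with weaker bounds on the probability; see \cite{BEK,GT} for light tails. Kafetzopoulos and Maltsev \cite{KM} obtain the scale $k=\log n$ for $p=n$ and entries of size $O(n^{1/4})$, with superpolynomial tails in $k/\log n$. For Wigner matrices with four moments, G\"otze, Naumov and Tikhomirov \cite{GNT} obtain $k=O(\log^{12}n)$ outside a polynomially small probability. Optimal rigidity for light-tailed Wigner matrices is proved in \cite{BLZ}. At the other end, where $k$ is proportional to $n$, large deviation principles for stretched exponential tails are due to Bordenave and Caputo \cite{BC} and to Groux \cite{Groux}.

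Our main result covers the whole range between these two ends. Set $N:=\sqrt{np}$. We only require that, for some $\beta\ge1$ and all $i,j$,
\begin{equation}\label{eq_H}
\E\min\big(|t_{ij}|^4,\,N|t_{ij}|^2\big)\le\beta .
\end{equation}
This is weaker than $\E|t_{ij}|^4\le\beta$. More generally, it holds when
\begin{equation}\label{eq_Hq}
2<q\le4,\qquad \E|t_{ij}|^q\le B,\qquad\beta=B\,(np)^{1-q/4}.
\end{equation}

\begin{theorem}\label{th_main}
For each $0<\eps<1$ there is a constant $A$, depending only on $\eps$, such that under \eqref{eq_H} we have, for all $k\ge A(\beta+\log p)$,
$$\Prob\Big(\dist_K(\mu_{p,n},\mu_\phi)\ge\frac kn\Big)\le\exp\Big(-\frac{k^2}{A\log p}\Big)+\Big(\frac\beta k\Big)^{(1-\eps)k}.$$
\end{theorem}

\begin{theorem}\label{th_pot}
For each $0<\eps<1$ there is a constant $A$, depending only on $\eps$, such that under \eqref{eq_Hq} we have, for all $k\ge A(\beta+\log p)$,
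$$\Prob\Big(\dist(\mu_{p,n},\mu_\phi)\ge\frac kn\Big)\le e^{-(1-\eps)qk/2}.$$
\end{theorem}

The bound of \cite{DV} is trivial below our threshold once $A_2$ is small enough. So these theorems give \eqref{eq_DV} with $\delta$ in place of $\sqrt\delta/(1-\phi)$, including the case $p=n$. Above the threshold, the exponent for intervals is superlinear in $\delta n$, and for $\dist$ one can take any $A_2<2$. The next result shows that the constants $1$ and $q/2$ in the exponents are the best possible, and that the Gaussian term is needed.

\begin{theorem}\label{th_lower}
Let $0<\eps<1$, $2<q\le4$, $B\ge2$ and $\beta=B(np)^{1-q/4}$. There is a constant $A$, depending only on $\eps$, such that each of the following holds for some matrix with i.i.d.\ entries satisfying \eqref{eq_Hq}. The law of the entries may depend on all the parameters.

{\rm(i)} If $A(\beta+\log p)\le k\le(1-\eps)p$, then $\Prob(\dist_K(\mu_{p,n},\mu_\phi)\ge k/n)\ge(\beta/k)^{(1+\eps)k}$.

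{\rm(ii)} If $p=n$ and $A\log n\le k\le n^{1/3}$, then $\Prob(\dist_K(\mu_{p,n},\mu_\phi)\ge k/n)\ge e^{-Ak^2/\log n}$.

{\rm(iii)} If $k\ge A(\beta+\log n)$, then $\Prob(\dist(\mu_{p,n},\mu_\phi)\ge k/n)\ge e^{-(1+\eps)qk/2}$.
\end{theorem}

\begin{corollary}\label{cor_rate}
Let $p\to\infty$, $n\ge p$ and $\limsup k/p<1$. Put $P:=\Prob(\dist_K(\mu_{p,n},\mu_\phi)\ge k/n)$.

{\rm(i)} Fix $\beta\ge2$. If $k/(\log p\log\log p)\to\infty$, then the supremum of $P$ over all matrices with $\E|t_{ij}|^4\le\beta$ equals $\exp(-(1+o(1))k\log k)$.

{\rm(ii)} Let the entries be copies of a fixed variable $t$ whose tail $\Prob(|t|>x)$ is regularly varying of index $-\alpha$, with $2<\alpha<4$. Put $m:=np\Prob(|t|^4>np)$. If $k/m\to\infty$, then $P=\exp(-(1+o(1))k\log(k/m))$.
\end{corollary}

We do not determine the best constant in the Gaussian term. Passing from half-lines to intervals costs a factor 2 in $k$, and we do not claim that this factor is necessary.

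Theorem \ref{th_main} has the shape of the Fuk-Nagaev inequality \cite{FN}. To prove it, we add the rows of $M$ one at a time and move the spectral parameter along a characteristic line. This device goes back to \cite{MP}. Continuous versions have been used for local laws \cite{HL,MM,SW}, and rank-one updates with a moving real parameter appear in \cite{BSS,CT,SV}.

Two further steps give the sharp exponent. First, any row that would move the resolvent noticeably is resampled. The modified matrix is then very concentrated, while each resampled row changes an eigenvalue count by at most one. Second, we follow the diagonal of the resolvent together with its trace. This bounds the total resampling rate in terms of $\beta$, with no factor $\log p$. Section \ref{sec_prelim} contains the tools, Section \ref{sec_upper} the upper bounds and Section \ref{sec_lower} the lower bounds.

\section{Marchenko-Pastur law and quadratic forms}\label{sec_prelim}

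The letter $C$ and the symbol $O(\cdot)$ refer to universal constants. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert-Schmidt norms, and $\diag H$ for the diagonal part of $H$. Logarithms are principal.

Let $\Nc_V(x)$ be the number of eigenvalues of a Hermitian matrix $V$ in $(-\infty,x]$. By interlacing, changing $r$ rows of $M$ changes $\Nc_W(x)$ by at most $r$. Let $\nu$ be the image of $n\mu_\phi$ under $x\mapsto nx$, and put
$$\Delta=\Delta(M):=n\dist_K(\mu_{p,n},\mu_\phi)=\sup_x\big|\Nc_W(x)-\nu((-\infty,x])\big|.$$
Both functions vanish for $x<0$ and lie in $[n-p,n]$ for $x\ge0$. Hence $\Delta\le p$.

\begin{lemma}\label{lem_MP}
For $z\in\C\setminus[0,\infty)$, put $w=g(z):=\int(\lambda-z)^{-1}d\nu(\lambda)$ and $h:=1/(1+w)$. Then
$$z=-\frac nw+ph\qquad\text{and}\qquad\int\log(\lambda-z)\,d\nu(\lambda)=n\log\frac nw+p\big(\log(1+w)-hw\big).$$
\end{lemma}

\begin{proof}
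The first identity is the Marchenko-Pastur equation \cite{BS,MP}. Since $w\notin(-\infty,0]$, both sides of the second are holomorphic in $z$. The right side has derivative $(-n/w+pwh^2)w'$. This equals $-w$, because $1=(n/w^2-ph^2)w'$. The left side also has derivative $-w$, and both sides are $n\log(-z)+o(1)$ as $z\to-\infty$.
\end{proof}

The next lemma is a form of Pleijel's formula \cite{Pleijel}.

\begin{lemma}\label{lem_smooth}
Let $\mu$ be a finite positive measure with compact support in $\R$, and let $z=x+i\eta$ with $\eta>0$. Then
$$\Big|\mu((-\infty,x])+\frac1\pi\Im\int\log(\lambda-z)\,d\mu+\frac\eta\pi\Re\int\frac{d\mu}{\lambda-z}\Big|\le C\eta\Im\int\frac{d\mu}{\lambda-z}.$$
\end{lemma}

\begin{proof}
It suffices to take $\mu=\delta_\lambda$. Put $t=|\lambda-x|/\eta$. The left side is $\pi^{-1}|\arctan(1/t)-t/(1+t^2)|$, which is bounded and is $O(t^{-3})$ at infinity. The right side is $C/(1+t^2)$.
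\end{proof}

We will truncate the entries without changing their first two moments.

\begin{lemma}\label{lem_trunc}
Let $t$ have mean $0$ and variance $1$, and satisfy \eqref{eq_H} with $\beta\le N^2$. Using independent extra randomness, one can construct $t'$ of mean $0$ and variance $1$ with $\E|t'|^4\le17\beta$ and $\Prob(t'\ne t)\le2\beta/N^2$.
\end{lemma}

\begin{proof}
Put $\tau:=\beta/N^2$, $t_0:=t\mathbf 1_{|t|^2\le N}$ and $\sigma:=1-\E|t_0|^2$. By \eqref{eq_H}, we have $\Prob(t\ne t_0)\le\tau$, $\sigma\le\tau N$ and $\E|t_0|^4\le\beta$. By Cauchy-Schwarz, $|\E t_0|^2=|\E(t-t_0)|^2\le\tau\sigma$.

Define $m:=-(1-\tau)\tau^{-1}\E t_0$ and $v:=1-\sigma+\sigma/\tau$. Then $|m|^2\le v\le2N$. Let $t_1:=m\pm\sqrt{v-|m|^2}$ with a fair sign, so that $|t_1|^2\le4N$. Choose independently $t'=t_1$ with probability $\tau$, and $t'=t_0$ otherwise. Then $\E t'=0$, $\E|t'|^2=(1-\tau)(1-\sigma)+\tau v=1$ and $\E|t'|^4\le\beta+16\tau N^2$.
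\end{proof}

\begin{lemma}\label{lem_forms}
Let $\xi_1,\dots,\xi_n$ be independent, of mean $0$ and variance $1$. For a matrix $H$, write $\xi^*H\xi-\tr H=Z'+Z''$, where
$$Z':=\sum_aH_{aa}(|\xi_a|^2-1)\qquad\text{and}\qquad Z'':=\sum_{a\ne b}H_{ab}\bar\xi_a\xi_b .$$
Then $\E|Z''|^2\le2\|H\|_2^2$. If moreover $\E|\xi_a|^4\le\beta$ for all $a$, then for every $v\in\C^n$
$$\E|v^*\xi|^4\le3\beta\|v\|^4,\qquad\E|Z'|^2\le\beta\|\diag H\|_2^2,\qquad\E|Z''|^4\le C\beta^2\|H\|_2^4 .$$
\end{lemma}

\begin{proof}
All but the last bound follow by expansion. For the last one, $Z''/4$ is the average of $Z_I:=\sum_{a\in I,\,b\notin I}H_{ab}\bar\xi_a\xi_b$ over all $I\subset\{1,\dots,n\}$. Apply the bound for linear forms to $(\xi_a)_{a\in I}$, then Minkowski's inequality, then the same bound again:
$$\E|Z_I|^4\le3\beta\,\E\Big(\sum_{a\in I}\Big|\sum_{b\notin I}H_{ab}\xi_b\Big|^2\Big)^2\le9\beta^2\|H\|_2^4 .$$
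We conclude by convexity.
\end{proof}

Finally, we recall two martingale inequalities. Let $X_j$ be real martingale differences with $|X_j|\le b$, whose conditional variances have sum at most $v$. Freedman's inequality \cite{Freedman} states that
\begin{equation}\label{eq_Freedman}
\Prob\Big(\max_m\Big|\sum_{j\le m}X_j\Big|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2(v+br)}\Big).
\end{equation}
Next, let $S$ count the occurrences in an adapted sequence of events whose conditional probabilities have sum at most $v$. Successive conditioning gives $\E e^{\lambda S}\le\exp((e^\lambda-1)v)$ for $\lambda\ge0$. Hence
\begin{equation}\label{eq_Poisson}
\Prob(S\ge r)\le(ev/r)^r\qquad\text{for } r>0 .
\end{equation}

\section{Deviations of the spectral distribution}\label{sec_upper}

Theorem \ref{th_main} will follow from an estimate at a single point.

\begin{proposition}\label{prop_key}
There is a universal constant $C_0\ge1$ with the following property. Assume \eqref{eq_H}, and let $0<\theta\le1/4$ and $C_0(\beta\theta^{-2}+\log p)\le L\le p/2$. Then for all $x>0$ and $r>0$,
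$$\Prob\Big(\big|\Nc_W(x)-\nu((-\infty,x])\big|\ge r+C_0L\Big)\le\Big(\frac{C_0\beta}{\theta^2r}\Big)^r+C_0e^{-L^2/(C_0\log p)}+C_0e^{-L/(C_0\theta)} .$$
\end{proposition}

In the proof we put $\kappa:=cL$, where $0<c\le1/8$ is a small universal constant. The constants $C$ do not depend on $c$ or $C_0$. We choose $c$ first and then take $C_0$ large in terms of $c$. In particular, $L$ is large and $1\le\beta\theta^{-2}\le\kappa\le n$.

The function $\eta\mapsto\eta\Im g(x+i\eta)$ increases continuously from $0$ to $n$. So we can fix $z$ with $\Re z=x$, $\Im z>0$ and $\Im z\cdot\Im g(z)=L$. Let $w,h$ be as in Lemma \ref{lem_MP}, and put $s:=|h|\Im w\in(0,1]$. For $0\le j\le p$ define
$$z_j:=-\frac nw+jh,\qquad\eta_j:=\Im z_j,\qquad\ell_j:=\frac{\eta_j}{|h|^2\Im w},\qquad\rho_j:=\frac{|h|}{\eta_j}=\frac1{s\ell_j}.$$
Then $z_p=z$, $\ell_{j-1}=\ell_j+1$, $s^2\ell_p=L$ and $\ell_0=n/|hw|^2$. It follows that
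\begin{equation}\label{eq_scales}
\frac1{\ell_j}\le\rho_j\le\frac1L,\qquad\kappa\rho_j^2\le\frac1{\ell_j},\qquad\frac{|hw|^2}n\le\frac1p,
\end{equation}
\begin{equation}\label{eq_sums}
\sum_{j=1}^p\rho_j^2\le\frac2L,\qquad\sum_{j=1}^p\frac1{\ell_j}\le2\log\Big(1+\frac pL\Big)\le2\min\Big(\log p,\sqrt{p/L}\Big).
\end{equation}
The errors at step $j$ will be expressed through
$$d_j:=\frac1p+\kappa\rho_j^2\qquad\text{and}\qquad e_j:=\frac1p+\frac{1+\kappa\sqrt{\kappa/n}}{\ell_j}+\kappa^2\rho_j^2 .$$
We have $d_j\le2/L$ and $d_j\le e_j\le C$. By \eqref{eq_sums} and $p\le n$,
\begin{equation}\label{eq_de}
\sum_{j=1}^pd_j\le3,\qquad\sum_{j=1}^pe_j\le1+2\log p+4\sqrt c\,\kappa\le5\sqrt c\,\kappa .
\end{equation}

Let $\xi_j\in\C^n$ be the conjugate transpose of the $j$-th row of $M$, so that $W=\sum\xi_j\xi_j^*$. We will construct vectors $y_j$ which are equal to $\xi_j$ for most $j$. Put
$$V_j:=\sum_{i\le j}y_iy_i^*,\qquad R_j:=(V_j-z_j)^{-1},\qquad U_j:=\eta_j\diag(R_j-R_0),\qquad D_j:=\tr U_j .$$
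Note that $R_0=(w/n)I$, $D_j=\eta_j(\tr R_j-w)$ and $\|U_j\|\le2$. The two quantities to be controlled are
$$Y_j:=\frac{|D_j|^2}\kappa+\|U_j\|_2^2,\qquad\Phi_j:=\tr\log(V_j-z_j)-n\log\frac nw-j\big(\log(1+w)-hw\big).$$
Both vanish for $j=0$. Call the step $j\ge1$ \emph{regular} if $Y_0,\dots,Y_{j-1}\le\kappa$.

In the next three lemmas we fix a regular step $j$. We write $R,U,D$ for $R_{j-1},U_{j-1},D_{j-1}$, and $\eta,\ell,\rho$ for $\eta_j,\ell_j,\rho_j$. Thus $|D|\le\kappa$ and $\|U\|_2^2\le\kappa$. Define
$$G:=(V_{j-1}-z_j)^{-1},\qquad H_0:=hG,\qquad H_1:=h\eta G^2,\qquad H_2:=h\eta GU^*G .$$

\begin{lemma}\label{lem_bounds}
Both $|h|^2\|R\|_2^2$ and $|h|^2\|G\|_2^2$ are at most $\ell^{-1}+C\kappa\rho^2\le C/\ell$. Moreover,
\begin{equation}\label{eq_diag}
\eta(GG^*)_{aa}\le4\Im R_{aa},\qquad\eta|(RG)_{aa}|\le2\Im R_{aa},\qquad|h|^2\sum_a|R_{aa}|^2\le2d_j .
\end{equation}
For $i=0,1,2$ we have $\|H_i\|_2^2\le C/\ell$ and $\|\diag H_i\|_2^2\le Cd_j$.
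\end{lemma}

\begin{proof}
The matrices $R$ and $G$ are diagonal in a common orthonormal basis. We have $G=R+hRG$ and $\|hR\|\le\rho\le1/2$. Hence
$$GG^*\le(1-\rho)^{-2}RR^*,\qquad RR^*=\frac{R-R^*}{2i\eta_{j-1}} .$$
Since $\tr R=w+D/\eta_{j-1}$ and $\eta_{j-1}\ge\eta$, we get $|h|^2\|R\|_2^2\le\ell^{-1}+\kappa\rho^2$. The bound for $G$ follows because $\rho/\ell\le\kappa\rho^2$. The same two relations and Cauchy-Schwarz give the first two bounds in \eqref{eq_diag}. The third follows from $R_{aa}=w/n+U_{aa}/\eta_{j-1}$ and \eqref{eq_scales}.

The bounds on $\|H_i\|_2$ follow from $\eta\|G\|\le1$ and $\|U\|\le2$. For the diagonals, \eqref{eq_diag} gives $|G_{aa}|\le(1+2\rho)|R_{aa}|$, and $|(GJG)_{aa}|\le\|J\|(GG^*)_{aa}$ holds for any matrix $J$.
\end{proof}

For $y\in\C^n$ put $Z_i(y):=y^*H_iy-\tr H_i$ and
$$Q(y):=|h|^2\eta^2\sum_a|(Gy)_a|^2|(G^*y)_a|^2,\qquad\Xi(y):=Q(y)+\sum_{i=0}^2|Z_i(y)|^2 .$$
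We say that $y$ is \emph{admissible} if $\Xi(y)\le\theta^2$.

\begin{lemma}\label{lem_step}
There are numbers $\alpha_0,\alpha_1,\alpha_2$, determined by $V_{j-1}$ and of modulus at most $C$, such that if $y_j=y$ is admissible then
\begin{align*}
|\Phi_j-\Phi_{j-1}-Z_0(y)|&\le C(e_j+\Xi(y)),\\
Y_j-Y_{j-1}&\le\Re\sum_{i=0}^2\alpha_iZ_i(y)+C(e_j+\Xi(y)).
\end{align*}
\end{lemma}

\begin{proof}
We omit the argument $y$. Put $\sigma:=hD/\eta_{j-1}=h(\tr R-w)$, so that $|\sigma|\le\kappa\rho\le c$. We have $h(1+y^*Gy)=1+u$, where
$$u:=h(\tr G-w)+Z_0=\sigma+Z_0+h^2\tr RG=\sigma+Z_0+O(1/\ell).$$
Thus $|u|\le1/2$ and $|u|^2\le C(e_j+\Xi)$.

\medskip\noindent{\bf Step 1. The determinant.} We have
\begin{equation}\label{eq_logdet}
\tr\log(V_j-z_j)-\tr\log(V_{j-1}-z_{j-1})=\log(1+y^*Gy)-\tr\log(1+hG).
\end{equation}
Indeed, $\tr\log(V_j-\zeta)-\tr\log(V_{j-1}-\zeta)$ and $\log(1+y^*(V_{j-1}-\zeta)^{-1}y)$ are holomorphic for $\Im\zeta>0$, have the same exponential, and tend to $0$ at $i\infty$. Also, $\log a-\log b=\log(a/b)$ when $a,b$ are both in the upper or both in the lower half-plane.

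The same rule gives $\log(1+y^*Gy)=\log(1+w)+\log(1+u)$. Since $\|hG\|\le1/2$, Lemma \ref{lem_bounds} gives $\tr\log(1+hG)=h\tr G+O(1/\ell)$. Expanding $\log(1+u)$ proves the first assertion.

\medskip\noindent{\bf Step 2. The resolvent.} By the Sherman-Morrison formula,
\begin{equation}\label{eq_SM}
R_j-R=hRG-\frac{h\,Gyy^*G}{1+u}.
\end{equation}
Write $U_j=\omega U+E$, where $\omega:=\eta/\eta_{j-1}=\ell/(\ell+1)$ and $E:=\eta\diag(R_j-R)$. Put $J_1:=I$, $J_2:=U^*$ and $b_i:=\tr H_i$ for $i=1,2$. Then $|b_i|\le2|h|\eta\|G\|_2^2\le C/(\rho\ell)\le C$.

Since $RG=G^2-hRG^2$ and $\eta\|R\|\le1$, we have $h\eta\tr(J_iRG)=b_i+O(1/\ell)$. The matrices $J_i$ are diagonal. So, with $\zeta_i:=b_iZ_0-Z_i$,
\begin{equation}\label{eq_trace}
\tr(J_iE)=b_i-\frac{b_i+Z_i}{1+u}+O(1/\ell)=b_i\sigma+\zeta_i+O(e_j+\Xi).
\end{equation}

\medskip\noindent{\bf Step 3. The trace.} For $i=1$, this gives
$$D_j=\omega(1+h^2\tr G^2)D+\zeta_1+O(e_j+\Xi).$$
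By Lemma \ref{lem_bounds}, the coefficient of $D$ has modulus at most $\omega(1+\ell^{-1}+C\kappa\rho^2)\le1+C\kappa\rho^2$. Write it as $\alpha+O(\kappa\rho^2)$, where $|\alpha|\le1$ and $\alpha$ is determined by $V_{j-1}$. Since $\kappa\rho^2|D|\le e_j$, we get $D_j=\alpha D+\zeta_1+O(e_j+\Xi)$. Now square, using $|D|\le\kappa$, $\kappa\ge1$ and $e_j+\Xi\le C$:
\begin{equation}\label{eq_D}
\frac{|D_j|^2}\kappa\le\frac{|D|^2}\kappa+2\Re\Big(\frac{\overline{\alpha D}}\kappa\,\zeta_1\Big)+C(e_j+\Xi).
\end{equation}

\medskip\noindent{\bf Step 4. The diagonal.} By \eqref{eq_SM} and \eqref{eq_diag}, $\|E\|_2^2\le Cd_j+8Q$. Also,
$$|b_2|\le4|h|\sum_a|U_{aa}|\Im R_{aa}\le4|h|\sum_a|U_{aa}|\Big(\frac{\Im w}n+\frac{|U_{aa}|}\eta\Big)\le4s\sqrt{\kappa/n}+4\kappa\rho .$$
As $|\sigma|\le\kappa\rho$ and $s\rho=1/\ell$, it follows that $|b_2\sigma|\le4e_j$. Hence \eqref{eq_trace} yields
$$\|U_j\|_2^2\le\|U\|_2^2+2\omega\Re\tr(U^*E)+\|E\|_2^2\le\|U\|_2^2+2\omega\Re\zeta_2+C(e_j+\Xi).$$
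Adding \eqref{eq_D} proves the second assertion.
\end{proof}

We now choose the $y_j$ successively, on an enlarged probability space. Let $\Fc_j$ be generated by the first $j$ rows and the extra randomness used in the first $j$ steps. Write $\E'$ and $\Prob'$ for conditioning on $\Fc_{j-1}$. At a step which is not regular, we take $y_j:=\xi_j$.

\begin{lemma}\label{lem_resample}
At a regular step, one can choose an admissible $y_j$ such that, for $i=0,1,2$,
$$\Prob'(y_j\ne\xi_j)\le\frac{C\beta d_j}{\theta^2},\qquad\E'\,\Xi(y_j)\le C\Big(\frac1\ell+\beta d_j\Big),\qquad|\E'Z_i(y_j)|\le C\Big(\frac1\ell+\frac{\beta d_j}{\theta^2}\Big).$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem_trunc} independently to the coordinates of $\xi_j$. This gives a vector $\xi'$, independent of $\Fc_{j-1}$, with $\Prob'(\xi'\ne\xi_j)\le2\beta/p\le2\beta d_j$. Lemmas \ref{lem_forms} and \ref{lem_bounds}, together with Cauchy-Schwarz, give
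$$\E'Q(\xi')\le C\beta|h|^2\eta^2\sum_a(GG^*)_{aa}^2\le C\beta d_j,\qquad\E'\,\Xi(\xi')\le C(\ell^{-1}+\beta d_j).$$
Let $\tau$ be the conditional probability that $\xi'$ is not admissible. We apply Markov's inequality with the first moment of $Q$, the second moments of the diagonal parts of the $Z_i$, and the fourth moments of their off-diagonal parts. This gives
$$\tau\le\frac{C\beta d_j}{\theta^2}+\frac{C\beta^2}{\theta^4\ell^2}\le\frac{C\beta d_j}{\theta^2}\le\frac12 .$$
Here we used $\beta\theta^{-2}\ell^{-2}\le\kappa\rho^2\le d_j$ and $\beta\theta^{-2}d_j\le2/C_0$.

If $\xi'$ is admissible, take $y_j:=\xi'$. Otherwise, draw $y_j$ afresh from the law of $\xi'$ conditioned to be admissible. Given $\Fc_{j-1}$, the vector $y_j$ has exactly this conditioned law. The first two bounds follow. Since $\E'Z_i(\xi')=0$, we also have
$$|\E'Z_i(y_j)|\le2\big|\E'\big(Z_i(\xi')\mathbf 1_{\Xi(\xi')>\theta^2}\big)\big|\le2\sqrt{\tau\,\E'\,\Xi(\xi')}\le\tau+\E'\,\Xi(\xi').$$
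This gives the third bound.
\end{proof}

\noindent{\bf End of the proof of Proposition \ref{prop_key}.}
Let $X_j$ be one of the four quantities $\Re Z_0$, $\Im Z_0$, $\Xi$ and $\Re\sum\alpha_iZ_i$, evaluated at $y_j$ if the step $j$ is regular. Put $X_j:=0$ otherwise. Regularity of the step $j$ is determined by $\Fc_{j-1}$. At a regular step we have $X_j^2\le C\,\Xi(y_j)\le C\theta^2$. By Lemma \ref{lem_resample}, \eqref{eq_sums} and \eqref{eq_de},
$$\sum_j\E'X_j^2\le C(\log p+\beta),\qquad\sum_j|\E'X_j|\le C(\log p+\beta\theta^{-2})\le c\kappa .$$
Apply \eqref{eq_Freedman} to $X_j-\E'X_j$, with deviation $c\kappa$, and use $\beta\le\theta L$. We find that all partial sums of the four sequences have modulus at most $2c\kappa$, outside an event of probability at most
$$8\exp\Big(-\frac{c^4L^2}{C(\log p+\theta L)}\Big)\le C_0e^{-L^2/(C_0\log p)}+C_0e^{-L/(C_0\theta)} .$$

We work outside this event. If the step $m$ is regular, so are all earlier ones. Summing the bounds of Lemma \ref{lem_step} and using \eqref{eq_de} then gives
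$$Y_m+|\Phi_m|\le C\sqrt c\,\kappa\le\kappa,$$
provided that $c$ is small enough. This fixes $c$. By induction, all steps are regular and $|D_p|,|\Phi_p|\le\kappa$.

By Lemma \ref{lem_MP},
$$\Phi_p=\tr\log(V_p-z)-\int\log(\lambda-z)\,d\nu,\qquad D_p=\eta_p\big(\tr(V_p-z)^{-1}-g(z)\big).$$
Apply Lemma \ref{lem_smooth} to $\nu$ and to the counting measure of the spectrum of $V_p$. Since $\eta_p\Im g(z)=L$, we obtain
$$\big|\Nc_{V_p}(x)-\nu((-\infty,x])\big|\le C(|\Phi_p|+|D_p|+L)\le C_0L .$$
Finally, $|\Nc_W(x)-\Nc_{V_p}(x)|$ is at most the number $S$ of indices $j$ with $y_j\ne\xi_j$. By Lemma \ref{lem_resample}, \eqref{eq_de} and \eqref{eq_Poisson}, we have $\Prob(S\ge r)\le(C\beta\theta^{-2}/r)^r$.
\hfill$\square$

\medskip
\noindent{\bf End of the proof of Theorem \ref{th_main}.}
Since $\Delta\le p$, we may assume $k\le p$. Put $v:=k/\beta\ge A$ and
$$\theta:=v^{-\eps/8},\qquad L:=\frac{\eps k}{8C_0},\qquad r:=(1-\eps/4)k .$$
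We have $\beta\theta^{-2}\le kA^{-3/4}$ and $\log p\le k/A$. So for large $A$, Proposition \ref{prop_key} applies and $r+C_0L\le k-1$.

Choose $x_1,\dots,x_p>0$ with $\nu((-\infty,x_i])=n-p+i-1/2$. By monotonicity, $\Delta$ exceeds the largest discrepancy at these points by at most $1$. Therefore
$$\Prob(\Delta\ge k)\le p\big(2C_0v^{-1+\eps/4}\big)^{(1-\eps/4)k}+C_0p\exp\Big(-\frac{\eps^2k^2}{64C_0^3\log p}\Big)+C_0p\exp\Big(-\frac{\eps kv^{\eps/8}}{8C_0^2}\Big).$$
Since $p\le e^k$ and $(1-\eps/4)^2\ge1-\eps/2$, the first and third terms are each at most $\frac12v^{-(1-\eps)k}$ for large $A$. Since $k^2/\log p\ge A^2\log p$, the second is at most $e^{-k^2/(A\log p)}$ for large $A$.
\hfill$\square$

\medskip
We will use the following consequence of Theorem \ref{th_main}. For each $\delta>0$ there is $A_\delta$ such that
\begin{equation}\label{eq_super}
\Prob(\Delta\ge\delta k)\le e^{-3k}\qquad\text{for } k\ge A_\delta(\beta+\log p).
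\end{equation}
The distance $\dist$ is also sensitive to very large eigenvalues. As in \cite{DV}, we use a moment of the characteristic polynomial, but we need it at one point only.

\begin{lemma}\label{lem_det}
Assume \eqref{eq_Hq}. Put $\gamma:=q/2$ and $\Phi:=\log\det(W+n)-\int\log(\lambda+n)\,d\nu$. Then $\E e^{\gamma\Phi}\le e^{C\beta}$.
\end{lemma}

\begin{proof}
Define $w,h,z_j,G,\Phi_j$ as before, now with $z=-n$ and $y_j=\xi_j$ for all $j$. Then $w>0$, $0<h<1$, $z_j\le-n$, $0<G\le1/n$ and $\Phi_p=\Phi$. We have
$$\log(1+\tr G)\le\log(1+w)+h(\tr G-w),\qquad\tr\log(1+hG)\ge h\tr G-1/n .$$
So \eqref{eq_logdet} gives
$$\Phi_j-\Phi_{j-1}\le\log(1+u)+\frac1n,\qquad\text{where}\quad u:=\frac{\xi_j^*G\xi_j-\tr G}{1+\tr G}>-1 .$$
For $1\le\gamma\le2$ we have $(1+u)^\gamma\le1+\gamma u+C\min(u^2,|u|^\gamma)$. Split the numerator of $u$ as $Z'+Z''$, as in Lemma \ref{lem_forms}. The minimum is then at most $4|Z'|^\gamma+4|Z''|^2$, and $\E'|Z''|^2\le2/n$.

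The von Bahr-Esseen inequality \cite{BE} states that $\E|\sum X_a|^\gamma\le2\sum\E|X_a|^\gamma$ for independent centered real variables. It gives $\E'|Z'|^\gamma\le4Bn^{1-\gamma}$. Since $\E'u=0$ and $B\ge1$, we get
$$\E'e^{\gamma(\Phi_j-\Phi_{j-1})}\le\exp(CBn^{1-\gamma}).$$
Iterate over $j$ and use $pBn^{1-\gamma}\le\beta$.
\end{proof}

\noindent{\bf End of the proof of Theorem \ref{th_pot}.}
Put $F(x):=n(\mu_{p,n}-\mu_\phi)((-\infty,x])$. This function has compact support in $[0,\infty)$, satisfies $|F|\le\Delta$, and is nonpositive on $[4,\infty)$. Integration by parts gives, for $z\notin[0,\infty)$,
$$n(u_{\mu_{p,n}}-u_{\mu_\phi})(z)=-\int F(x)\Re\frac1{x-z}\,dx,\qquad\Phi=-\int\frac{F(x)}{1+x}\,dx .$$
The function $\chi(x):=\int|x-z|^{-1}\omega_\FS(z)$ is bounded, and $x\chi(x)\to1$ as $x\to\infty$. Choose $T\ge4$, depending only on $\eps$, such that $\chi(x)\le(1+\eps/4)/(1+x)$ for $x\ge T$. Splitting the integral at $T$, we get
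$$n\dist(\mu_{p,n},\mu_\phi)\le\int|F|\chi\,dx\le(1+\eps/4)\Phi+CT\Delta .$$
If the left side is at least $k$, then $\Delta\ge\eps k/(4CT)$ or $\Phi\ge(1-\eps/2)k$. By \eqref{eq_super} and Lemma \ref{lem_det}, this has probability at most $e^{-3k}+e^{C\beta-\gamma(1-\eps/2)k}$. For large $A$, the sum is at most $e^{-\gamma(1-\eps)k}$.
\hfill$\square$

\section{Optimality of the exponents}\label{sec_lower}

As in \cite{BC,Groux}, deviations are produced by a sparse set of large entries. The following bound applies to any i.i.d.\ model.

\begin{proposition}\label{prop_lower}
Let $0<\eps<1$ and $K:=64/\eps$. Suppose that the entries are i.i.d.\ and satisfy \eqref{eq_H}. Put $\beta':=np\Prob(|t_{11}|^2\ge KN)$. There is a constant $A$, depending only on $\eps$, such that
$$\Prob(\Delta\ge k)\ge\Big(\frac{\beta'}{Ak}\Big)^{(1+\eps)k}\qquad\text{for } A(\beta+\log p)\le k\le(1-\eps)p .$$
\end{proposition}

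\begin{proof}
We may assume $\beta'>0$. Call an entry large if $|t_{ij}|^2\ge KN$. By \eqref{eq_H}, $\beta'\le\beta$. So any given family of entries contains no large one with probability at least $e^{-2\beta}$.

Put $m:=\lfloor(1+\eps)k\rfloor\le p$. Let $S$ be a set of $m$ positions lying in distinct rows and distinct columns. Let $E_S$ be the event that the large entries are exactly those in $S$. These events are disjoint, and each has probability at least $(\beta'/np)^me^{-2\beta}$. Their number is $\binom pm\binom nm m!\ge(np/(em))^m$.

\medskip\noindent{\bf Claim.} We have $\Prob(\Delta\ge k\mid E_S)\ge1/2$.

\medskip
The claim gives $\Prob(\Delta\ge k)\ge\frac12e^{-2\beta}(\beta'/(em))^m$, which implies the proposition.

To prove it, let $M_1$ consist of the $m$ columns which meet $S$, and let $M_2$ consist of the others. Write $M_1=P_1+P_2$, where $P_1$ keeps only the entries in $S$. On $E_S$, the matrix $P_1$ has $m$ singular values at least $\sqrt{KN}$.

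Conditioning an entry not to be large does not increase its second moment. So with conditional probability at least $3/4$, we have $\|P_2\|_2^2\le4pm\le4Nm$. In that case $P_2$ has at most $16m/K\le\eps k/2$ singular values above $\frac12\sqrt{KN}$. By Weyl's inequalities, $M_1M_1^*$ then has at least $m-\eps k/2$ eigenvalues which are at least $KN/4\ge16N$.

Next, with conditional probability at least $3/4$, the matrix $M_2M_2^*$ has at most $\eps k/4$ eigenvalues below $n-2N$. If $n-m<p$, this is clear because $n-2N<0$. Otherwise $(\sqrt{n-m}-\sqrt p)^2\ge n-2N$, so the number of such eigenvalues is at most $\Delta(M_2)$. The matrix $M_2$ satisfies \eqref{eq_H} with the same $\beta$, and $E_S$ only conditions it to have no large entry. By \eqref{eq_super}, the conditional probability of $\Delta(M_2)\ge\eps k/4$ is at most $e^{2\beta-3k}\le1/4$.

When both properties hold, $MM^*=M_1M_1^*+M_2M_2^*$ has at least $m-3\eps k/4\ge k$ eigenvalues which are at least $n+14N$. They lie to the right of the support of $\nu$, which ends at $n+p+2N$. Thus $\Delta\ge k$.
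\end{proof}

\noindent{\bf End of the proof of Theorem \ref{th_lower}.}
For $T>1$ and $0<\tau\le1/T$, let $\mathcal L(T,\tau)$ be the symmetric real law under which $t^2=T$ with probability $\tau$, and $t^2=(1-\tau T)/(1-\tau)\le1$ otherwise. It has variance $1$ and $\E|t|^q\le1+\tau T^{q/2}$.

\medskip
(i) Apply Proposition \ref{prop_lower} with $\eps/2$, the corresponding $K$, and the law $\mathcal L(KN,\tau)$, where $\tau:=\frac B2(KN)^{-q/2}$. Here $\tau KN\le\beta/N\le1$, $\E|t|^q\le B$ and $\beta'\ge\beta/(2K^2)$. The constants are absorbed in $(\beta/k)^{\eps k/2}$ when $k/\beta$ is large enough.

\medskip
(ii) Take standard complex Gaussian entries, for which $\E|t|^q\le\E|t|^4=2$. If $A$ is large, then $n$ is large, and $\Omega:=\{\Delta\le k\}$ has probability at least $1/2$ by \eqref{eq_super}. The eigenvalues of $n^{-1}W$ have joint density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_ie^{-n\lambda_i}$ on $(0,\infty)^n$. We deform them in two opposite directions, as in Pfister's argument \cite{Pfister}.

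Put $a:=30k/n$ and
$$\psi(x):=a\min\Big(1,\frac{2\log(1/|x-2|)}{\log n}\Big)_+ .$$
This function is supported in $[1,3]$ and is $\frac12$-Lipschitz. So $T_\pm(x):=x\pm\psi(x)$ are increasing bijections of $(0,\infty)$, and we apply them to each eigenvalue. They send $2$ to $2\pm a$, and both $[2-a,2]$ and $[2,2+a]$ have $\mu_1$-measure at least $2k/n$. Hence $\Delta\ge k$ on $T_\pm\Omega$.

Let $\psi_{ij}:=(\psi(\lambda_i)-\psi(\lambda_j))/(\lambda_i-\lambda_j)$ for $i\ne j$, and $\psi_{ii}:=\psi'(\lambda_i)$. A change of variables gives $\Prob(T_\pm\Omega)=\E(J_\pm\mathbf 1_\Omega)$, where
$$J_\pm:=e^{\mp n\sum_i\psi(\lambda_i)}\prod_{i,j}(1\pm\psi_{ij}),\qquad\frac{J_++J_-}2\ge\sqrt{J_+J_-}\ge\exp\Big(-\sum_{i,j}\psi_{ij}^2\Big).$$

Put $m_0:=\lceil\log_2\sqrt n\,\rceil$. Define the level of $\lambda$ as $\lfloor-\log_2|\lambda-2|\rfloor$, truncated to the range $[0,m_0]$. On $\Omega$, at most $Cn2^{-m}$ eigenvalues have level $m$, because $k\le n^{1/3}$. If $\lambda_i,\lambda_j$ have levels $m\le m'$, then
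$$|\psi_{ij}|\le Ca\,2^m(1+m'-m)/\log n .$$
For $m'\le m+1$, this follows from the bound on $\psi'$. Otherwise it follows from $|\lambda_i-\lambda_j|\ge2^{-m-2}$. Therefore, on $\Omega$,
$$\sum_{i,j}\psi_{ij}^2\le\frac{Cn^2a^2}{\log^2n}\sum_{0\le m\le m'\le m_0}2^{m-m'}(1+m'-m)^2\le\frac{Ck^2}{\log n}.$$
Thus $\Prob(\Delta\ge k)\ge\frac12e^{-Ck^2/\log n}$, which gives (ii).

\medskip
(iii) Use $\mathcal L(T,T^{-q/2})$ with $T:=ne^{(1+\eps/2)k}$, and condition on $t_{11}^2=T$. The largest eigenvalue of $n^{-1}W$ then satisfies $\lambda_{\max}\ge T/n$. Resampling $t_{11}$ changes $\Delta$ by at most $1$. So by \eqref{eq_super}, we have $\Delta\le\eps k/8$ with conditional probability at least $1/2$.

Let $F$ be as in the proof of Theorem \ref{th_pot}. Then $F\le-1$ on $[4,\lambda_{\max})$. Since $\int\log|z-x|\,\omega_\FS(z)=\frac12\log(1+x^2)$, on the event just described we have
$$n\dist(\mu_{p,n},\mu_\phi)\ge-\int\frac{xF(x)}{1+x^2}\,dx\ge\log\lambda_{\max}-2-2\Delta\ge k .$$
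This happens with probability at least $\frac12T^{-q/2}$, which is at least $e^{-(1+\eps)qk/2}$ for large $A$.
\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{cor_rate}.}
In (i), we have $k/\log k\gg\log p$. So the Gaussian term of Theorem \ref{th_main} is negligible. Combine that theorem with Theorem \ref{th_lower}(i) for $q=4$, and let $\eps\to0$.

In (ii), Karamata's theorem shows that \eqref{eq_H} holds with $\beta$ equal to a constant multiple of $m$. For each fixed $\eps$, regular variation shows that $\beta'$ is also comparable to $m$. Since $\alpha<4$, the number $m$ grows at least like a positive power of $N$. Hence $k/\log(k/\beta)\ge\beta\gg\log p$, and the Gaussian term is again negligible. Apply Theorem \ref{th_main} and Proposition \ref{prop_lower}, and let $\eps\to0$.
\hfill$\square$

\end{document}
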